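# LOW-DEGREE 2-SPANNERS OF DENSE AND RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-spanner of a graph $G$ is a spanning subgraph in which the endpoints of every edge of $G$ are at distance at most 2. Projective planes give the complete graph a 2-spanner of maximum degree $O(\sqrt n)$. Random sampling applies to many more graphs, but loses a factor of $\sqrt{\log n}$. This paper asks when that loss is necessary. We first show that if $G$ has maximum degree $\Delta$ and every edge lies on at least $\epsilon\Delta$ triangles, where $\epsilon\le 1/2$, then a 2-spanner of maximum degree $\epsilon^{-O(1)}\sqrt\Delta$ can be found in expected polynomial time. For fixed $\epsilon$ this is optimal up to a constant factor. In particular, the optimum for the random graph $G(n,p)$ with fixed $p$ is $\Theta(\sqrt n)$ with high probability. We then prove that for $n^{-1/2}\ll p\ll\ln^{-5}n$ the optimum is $(1+o(1))\sqrt{n\ln(p\sqrt n)}$ with high probability, so that in this range sampling is optimal even in its leading constant. The proof uses a Poisson-type lower bound on the probability that two samples from a balanced and sufficiently spread distribution of sets are disjoint.

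**Key words.** graph spanners, random graphs, approximation, spread distributions, entropy

**AMS subject classifications.** 05C12, 05C80, 05D40, 68R10, 68W25

## 1. Introduction

Graph spanners were introduced in [PU89, PS89] as sparse substitutes for a communication network. A spanning subgraph $H$ of a graph $G=(V,E)$ is a *2-spanner* if every edge of $G$ either belongs to $H$ or forms a triangle with two edges of $H$. Let $n=|V|$, let $\Delta$ be the maximum degree of $G$, and let $\Delta^*(G)$ be the smallest maximum degree of a 2-spanner of $G$.

Kortsarz and Peleg [KP98] studied the problem of computing $\Delta^*(G)$, which they called LD-2SP, and gave an $\tilde O(\Delta^{1/4})$ approximation for it. The exponent was lowered to essentially $3-2\sqrt2$ in [CDK12]. It is also shown in [KP98] that $\Delta^*(G)\ge\sqrt\Delta$, and two ways of approaching this bound appear there. The first uses a projective plane and gives $\Delta^*(K_n)=O(\sqrt n)$. The second keeps each edge independently with a suitable probability. If every edge lies on at least $t$ triangles, it gives degree $O(\Delta\sqrt{\log n/t})$.

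The first construction is rigid. Once a random one percent of the edges of $K_n$ is deleted, no copy of it is likely to remain. The second is robust, but it is off by a factor of $\sqrt{\log n}$ on $K_n$ itself. It is therefore natural to ask whether the logarithm is the price of having no algebraic structure. The test case is the random graph $G(n,p)$. Here sampling gives $O(\sqrt{n\log n})$, and counting gives a lower bound of order $\sqrt n$. We know of no earlier improvement on either side.

This paper shows that the answer depends on the density. We first remove the logarithm for every graph in which all edges lie on at least $\epsilon\Delta$ triangles. For $\epsilon\le1/2$, such a graph satisfies
$$\sqrt\Delta\le\Delta^*(G)\le\epsilon^{-O(1)}\sqrt\Delta$$
(Theorem 5.4). For fixed $\epsilon$ this yields a randomized constant-ratio approximation for LD-2SP on these graphs. The same method shows that every graph of minimum degree at least $(1/2+\epsilon)n$ has a spanning subgraph of diameter 2 and maximum degree $O_\epsilon(\sqrt n)$.

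We next prove that the logarithm returns once the density drops by a polylogarithmic factor. If $p\sqrt n\to\infty$ and $p=o(\ln^{-5}n)$, then with high probability
$$\Delta^*(G(n,p))=(1+o(1))\sqrt{n\ln(p\sqrt n)}$$
(Theorem 7.2). This is the degree obtained by sampling and then adding the edges left unspanned. In contrast, our construction beats sampling by an unbounded factor when $p\gg\ln\ln n/\ln n$. The change thus occurs at $p=(\ln n)^{-\Theta(1)}$. We do not determine the exponent.

Our algorithm is related to quorum systems. Random sampling corresponds to the probabilistic quorums of [MRW97]. The percolation-based system of [NW98] retains optimal load when each server is available with a fixed probability above $1/2$. To handle lower densities we start from the "tribes" of [BL85]. One party takes a whole tribe, and the other takes one member of each tribe, as in the intersecting family of [LSZ19]. We adapt the tribes to the given graph so that the loads are balanced.

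The lower bound rests on an inequality that may be of separate interest. Consider a distribution on subsets of $\{1,\dots,n\}$ of size at most $d$, in which each element appears with probability at most $d/n$. Put $\lambda=d^2/n\ge1$. Suppose that each set $J$ is contained in a sample with probability at most $p^{|J|}$, where $p\ll\lambda^{-3}\ln^{-2}n$. We show that for every fixed $\xi>0$, two independent samples are disjoint with probability $\Omega(e^{-(1+\xi)\lambda})$ (Theorem 6.1). Uniformly random sets are disjoint with probability at most $e^{-\lambda}$, so the exponent is sharp.

The closest earlier result is Theorem 4.2 of [ALWZ21], which gives the existence of a disjoint pair when $p\le c/\log d$. Upper bounds on the size of regular intersecting families appear in [KZ22, KLM23]. For our purpose one disjoint pair is not enough, and we need their probability with the correct exponent.

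Several ingredients of the proof are borrowed. Hiding a set in a random superset and resampling it comes from the proofs of the spread lemma [ALWZ21, Tao20, MNSZ22]. Announcing such supersets is also the idea of the disjointness protocol of [HW07]. Reducing correlations by revealing random coordinates is the method of [Mon08, RT12]. The main new step is an exchange argument between independent samples, which forces their intersection pattern to be close to a product distribution.

## 2. Preliminaries

We write $N_H(v)$ for the set of neighbors of $v$ in $H$, and $N(v)$ for $N_G(v)$. As in [KP98], for an edge $e=(u,v)$ we let $D(e)=N(u)\cap N(v)$. A *$\delta$-random* subset contains each element independently with probability $\delta$. "With high probability" means with probability tending to 1 as $n\to\infty$. Logarithms are natural.

**LEMMA 2.1** (see [KP98]). *Every graph satisfies $\Delta^*(G)\ge\sqrt\Delta$.* □

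We use the Chernoff bound in the following form. Let $X$ be a sum of independent indicators, and let $0<\theta\le1$. Then $\mathbb P(X\le(1-\theta)a)\le e^{-\theta^2a/2}$ if $\mathbb EX\ge a$, and $\mathbb P(X\ge(1+\theta)a)\le e^{-\theta^2a/3}$ if $\mathbb EX\le a$.

Entropy, mutual information, relative entropy, and total variation distance are denoted by $\mathbf H$, $I$, $\mathrm{KL}$, and $d_{TV}$. We use the chain rule and the data processing inequality freely, together with the following standard facts.

**LEMMA 2.2** (see [CT06, MT10]). *Let $P$ and $Q$ be distributions on a finite set.*

1. *$d_{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)}$.*
2. *$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ for every real function $f$.*
3. *If $Q$ is a product distribution and each coordinate belongs to at most two of the index sets $J_1,\dots,J_n$, then the marginals satisfy $\sum_i\mathrm{KL}(P_{J_i}\|Q_{J_i})\le2\,\mathrm{KL}(P\|Q)$.* □

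Let $S$ be a random subset of $[n]=\{1,\dots,n\}$. Its distribution is *$p$-spread* if $\mathbb P(J\subseteq S)\le p^{|J|}$ for every $J\subseteq[n]$. For $d\le n$, it is *$d$-balanced* if $|S|\le d$ always and $\mathbb P(i\in S)\le d/n$ for every $i$. In the latter case, subadditivity of entropy gives, for every fixed set $F$,
$$\mathbf H(S\cap F)\le|F|\cdot\frac dn\ln\frac{en}d.\tag{1}$$

## 3. Basic properties of random graphs

We first compute what sampling achieves.

**LEMMA 3.1.** *If $p\sqrt n\to\infty$, then with high probability $\Delta^*(G(n,p))\le(1+o(1))\sqrt{n\ln(p\sqrt n)}$.*

*Proof.* Let $d=\sqrt{n\ln(p\sqrt n)}\le np$. Keep each edge of $G$ with probability $d/(np)$, and call the resulting graph $H$. Fix a vertex $u$ and condition on $N_H(u)$. With probability $1-o(1/n)$, its size differs from $d$ by at most $d^{2/3}$.

For $v\notin N_H(u)\cup\{u\}$, consider the event that $(u,v)\in E$ and $v$ has no $H$-neighbor in $N_H(u)$. These events are independent, and each has probability at most
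$$p\exp\left(-(d-d^{2/3})d/n\right)=(1+o(1))/\sqrt n.$$
So with probability $1-o(1/n)$, at most $2\sqrt n=o(d)$ edges at $u$ are left unspanned. Add all unspanned edges to $H$. □

A 2-spanner has to connect only those pairs that are edges of $G$. The next lemma shows that in a random graph, a 2-spanner of low degree must nevertheless connect almost all pairs.

**LEMMA 3.2.** *Let $1\le d\le np$ and $\zeta=\frac{4d}{np}\ln\frac{enp}d$. With high probability, every 2-spanner $H$ of $G(n,p)$ of maximum degree at most $d$ has at most $\zeta n^2$ ordered pairs $(u,v)$ with $N_H(u)\cap N_H(v)=\emptyset$.*

*Proof.* Put $B=\frac{nd}2\ln\frac{enp}d$. Summing over all graphs $H$ on $V$ with at most $nd/2$ edges, we have
$$\sum_Hp^{|E(H)|}\le(np/d)^{nd/2}(1+d/n)^{\binom n2}\le e^B.$$
If $H$ has more than $2B/p$ unordered pairs at distance greater than 2, then it is a 2-spanner of $G$ with probability at most $p^{|E(H)|}e^{-2B}$. Hence, with probability at least $1-e^{-B}$, no such $H$ is a 2-spanner. The ordered pairs at distance 0 or 1 number at most $2nd$, and $4B/p+2nd\le\zeta n^2$. □

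## 4. An algorithm for choosing hubs

Our upper bounds all follow from the solution of one bipartite problem. An *$(N,p,\rho)$-system*, where $0<p\le1/2$ and $\rho\ge1$, consists of a set $P$ of $N$ *hubs*, a set $X$ of at most $N$ *clients*, and a set $W_u\subseteq P$ for each client $u$. We require that $pN\le|W_u|\le\rho pN$, and that each hub belong to at most $\rho pN$ of the sets $W_u$. A pair $(u,v)$ of distinct clients is a *demand* if $|W_u\cap W_v|\ge p|W_u|$.

A *solution* is a choice of subsets $S_u\subseteq W_u$ such that $S_u\cap S_v\ne\emptyset$ for every demand. The *load* of a hub is the number of sets $S_u$ containing it. The *degree* of the solution is the maximum of all the loads and all the sizes $|S_u|$.

### 4.1. The construction

The idea is to group the hubs into teams of logarithmic size, and to arrange the teams in columns. Each client takes one whole team from every column. It also takes one hub from almost every team of a single column. Two clients then fail to meet only with polynomially small probability, although they share only a bounded number of hubs on average.

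Let $\Lambda=p^{-1}\ln(1/p)$. We may assume that $\rho\le1/p$. Until Theorem 4.4, assume also that $N$ exceeds a large absolute constant and that $\Lambda\le10^{-4}\ln N$. Set
$$r=\left\lfloor\frac{\ln N}{10\ln(1/p)}\right\rfloor,\quad k=\left\lceil\frac{200\ln N}{pr}\right\rceil,\quad M=\left\lfloor\sqrt{\frac N{4\rho k}}\right\rfloor,\quad b=\left\lfloor\frac Mr\right\rfloor,\quad K=2N^{1/5}.$$
Then $pr\ge\ln N/(20\Lambda)\ge500$ and $k=O(\Lambda)$. Each of $1/p$, $\rho$, $r$, and $k$ is at most $\ln N$. In particular, $M/K\ge N^{1/4}$ and $br\ge M/2$.

Partition the hubs at random into $kr$ parts. By the Chernoff bound, with probability $1-o(1)$ every part contains a $(1\pm0.1)/(kr)$ fraction of $P$, of each $W_u$, and of $W_u\cap W_v$ for each demand. Fix such a partition. The algorithm performs $k$ independent rounds, each of which has $r$ parts of its own.

Consider a round with parts $P_1,\dots,P_r$. Let $\mu_*$ be the uniform distribution on $\prod_iP_i$, and let $\mu_u$ be the uniform distribution on $\prod_i(W_u\cap P_i)$. Define
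$$\bar\mu=\frac1{2N}\sum_{u\in X}\mu_u+\left(1-\frac{|X|}{2N}\right)\mu_*.$$
Since $\mu_u\le(2/p)^r\mu_*\le N^{1/5}\mu_*$, every tuple $T$ satisfies
$$\mu_u(T)\le K\bar\mu(T)\qquad\text{and}\qquad\sum_u\mu_u(T)\le2N\bar\mu(T).\tag{2}$$
A given hub occurs in a sample from $\bar\mu$ with probability at most
$$\frac{\rho pN}{2N}\cdot\frac{kr}{0.9pN}+\frac{kr}{0.9N}\le\frac{2\rho kr}N\le\frac1{2bM}.\tag{3}$$

**ALGORITHM 4.1** (one round).

1. Draw $bM$ independent tuples, called *teams*, from $\bar\mu$. Arrange them in $b$ columns of $M$ teams. Call a hub *free* if it occurs in exactly one team.
2. Each client $u$ *marks* each team $T$ independently with probability $\mu_u(T)/(K\bar\mu(T))$.
3. In every column in which $u$ marked at least $M/(2K)$ teams, it selects one of them uniformly and adds all its free hubs to $S_u$.
4. Each client $u$ chooses one column uniformly. From every team of that column having at least $pr/8$ free hubs in $W_u$, it adds one such hub, chosen uniformly, to $S_u$.

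A team marked by $u$ is contained in $W_u$, so $S_u\subseteq W_u$.

### 4.2. Analysis

**LEMMA 4.2.** *With probability $1-o(1)$, all sizes and loads after $k$ rounds are $O(\rho^{3/2}\sqrt{kN})$.*

*Proof.* A round adds at most $br+M\le2M$ hubs to $S_u$. Hence $|S_u|\le\sqrt{kN}$.

A hub $x$ takes part in just one round, and it is used only if it is free. Condition on the teams, and let $T$ be the team containing $x$. A client $u$ takes $x$ in step 3 with probability at most $2\mu_u(T)/(M\bar\mu(T))$. By (2), these probabilities sum to at most $4N/M$. In step 4, each of at most $\rho pN$ clients takes $x$ with probability at most $8/(bpr)$. The expected load is therefore at most $20\rho N/M$. The clients act independently, so the load exceeds $40\rho N/M$ with probability at most $e^{-\sqrt N}$. □

**LEMMA 4.3.** *For every demand $(u,v)$, a given round fails to add a common hub to $S_u$ and $S_v$ with probability at most $e^{-pr/64}$.*

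*Proof.* Fix the column chosen by $v$. Call a team *poor* if it has fewer than $pr/8$ free hubs in $W_v$. If $u$ selects in this column a team that is not poor, then $u$ and $v$ receive a common hub.

The number of teams of the column marked by $u$ is binomial with parameters $M$ and $1/K$. So $u$ selects no team there with probability at most $e^{-M/(8K)}$.

A given team is marked by $u$ and poor with probability $q/K$. Here $q$ is the probability that the team is poor when it is drawn from $\mu_u$ and all other teams are drawn from $\bar\mu$. Given the teams and the marks, a marked team is selected with probability at most $2K/M$. Hence $u$ selects a poor team with probability at most $2q$.

To bound $q$, draw the other teams first. Let $F_i=W_u\cap W_v\cap P_i$, so that $|F_i|\ge0.9N/\ln^4N$. By (3), the number of other teams whose $i$th coordinate lies in $F_i$ is binomial with mean at most $|F_i|/2$. Except with probability $e^{-\sqrt N}$, it is at most $0.6|F_i|$ for all $i$. In that case, the coordinates of a sample from $\mu_u$ are free hubs of $W_v$ independently, each with probability at least
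$$0.4\,|F_i|/|W_u\cap P_i|\ge p/4.$$
Thus $q\le e^{-pr/32}+e^{-\sqrt N}$. Since $500\le pr\le\ln N$, the lemma follows. □

These two lemmas yield the following theorem, in which the assumptions on $N$ and $\Lambda$ are dropped.

**THEOREM 4.4.** *Every $(N,p,\rho)$-system has a solution of degree $O\big(\rho^{3/2}\sqrt{Np^{-1}\ln(1/p)}\big)$, which can be found in expected polynomial time.*

*Proof.* For bounded $N$ take $S_u=W_u$. If $\Lambda\le10^{-4}\ln N$, perform $k$ rounds of Algorithm 4.1. By Lemma 4.3, each demand fails with probability at most $N^{-3}$, and Lemma 4.2 bounds the degree.

If $\Lambda>10^{-4}\ln N$, put each element of $W_u$ in $S_u$ independently with probability $\min\{1,\sqrt{3\ln N}/(p\sqrt N)\}$. A demand has $|W_u\cap W_v|\ge p^2N$, so again it fails with probability at most $N^{-3}$. By the Chernoff bound, the degree is $O(\rho\sqrt{N\ln N})=O(\rho\sqrt{N\Lambda})$ with probability $1-o(1)$.

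In both cases, check the output and repeat if necessary. □

## 5. Graphs with many triangles

### 5.1. Dense graphs

Let every vertex of $G$ be both a client and a hub, with $W_u=N(u)$. Given a solution, join each $u$ to all of $S_u$. The resulting subgraph has at most twice the degree of the solution, and it connects every demand by a path of length 2.

**COROLLARY 5.1.** *Let $0<\epsilon\le1/2$. Every graph of minimum degree at least $(1/2+\epsilon)n$ has a spanning subgraph of diameter at most 2 and maximum degree $O\big(\epsilon^{-2}\sqrt{n\ln(1/\epsilon)}\big)$.*

*Proof.* The neighborhoods form an $(n,\epsilon,1/\epsilon)$-system in which every pair is a demand. □

**COROLLARY 5.2.** *If $p\ge n^{-1/3}$, then with high probability $G(n,p)$ has a spanning subgraph of diameter at most 2 and maximum degree $O\big(\sqrt{np^{-1}\ln(2/p)}\big)$.*

*Proof.* With high probability all degrees are $(1\pm0.1)pn$, and every two vertices have at least $0.9p^2n$ common neighbors. The neighborhoods then form an $(n,p/2,3)$-system in which every pair is a demand. □

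### 5.2. General graphs

When $\Delta$ is much smaller than $n$, we first cover the graph by small clusters. The clusters must overlap boundedly, for otherwise a logarithm would be lost again.

**LEMMA 5.3.** *Suppose that $|D(e)|\ge\epsilon\Delta$ for every edge $e$. Then one can find in polynomial time a family of vertex sets, called clusters, such that:*

1. *each cluster has at most $\Delta$ vertices;*
2. *each vertex lies in at most $16/\epsilon^5$ clusters;*
3. *for every edge $e$, some cluster contains at least $\epsilon^8\Delta/64$ vertices of $D(e)$.*

*Proof.* Call two vertices $w,w'$, possibly equal, *close* if $|N(w)\cap N(w')|\ge\epsilon^2\Delta/2$. Since $\sum_{w'}|N(w)\cap N(w')|\le\Delta^2$, each vertex is close to at most $2\Delta/\epsilon^2$ vertices.

Let $e=(u,v)$ and $D=D(e)$. Each $w\in D$ is adjacent to $u$, and therefore has at least $\epsilon\Delta$ neighbors in $N(u)$. By the Cauchy–Schwarz inequality,
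$$\sum_{w,w'\in D}|N(w)\cap N(w')|\ge\sum_{x\in N(u)}|N(x)\cap D|^2\ge\epsilon^2\Delta|D|^2.$$
Hence $D$ contains at least $\epsilon^2|D|^2/2$ close ordered pairs.

We choose the clusters greedily. A close pair is *covered* if some cluster already chosen contains it. Suppose that some set $D=D(e)$ contains at least $\epsilon^2|D|^2/4$ uncovered close ordered pairs. Repeatedly discard a vertex that has fewer than $\epsilon^2|D|/8$ uncovered close partners among the remaining vertices of $D$. Each step removes fewer than $\epsilon^2|D|/4$ such pairs, so a nonempty set is left. Make it a cluster.

Every member of the new cluster gains at least $\epsilon^3\Delta/8$ covered partners. This proves property 2 and shows that the process stops. Property 1 is clear.

When the process stops, every $D=D(e)$ contains at least $\epsilon^2|D|^2/4$ covered ordered pairs. So some $w\in D$ has at least $\epsilon^3\Delta/4$ covered partners in $D$. One of the clusters containing $w$ holds an $\epsilon^5/16$ fraction of them, which gives property 3. □

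**THEOREM 5.4.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, and suppose that every edge of $G$ lies on at least $\epsilon\Delta$ triangles. Then a 2-spanner of $G$ of maximum degree at most $\epsilon^{-C}\sqrt\Delta$ can be found in expected polynomial time. It is an $\epsilon^{-C}$ approximation for LD-2SP.*

*Proof.* We may assume that $\epsilon\ge1/\Delta$, since otherwise $G$ itself will do. Let $\theta=\epsilon^8/64$ and $N=\lfloor\Delta/\theta\rfloor$.

For each cluster $P$ of Lemma 5.3, let $W_u=N(u)\cap P$, and take as clients the vertices $u$ with $|W_u|\ge\theta\Delta$. There are at most $N$ clients, because $\sum_u|W_u|\le\Delta^2$. After padding $P$ with unused hubs, we obtain an $(N,\theta^2,\theta^{-2})$-system. Solve it by Theorem 4.4, and join each client $u$ to $S_u$.

If $|D(e)\cap P|\ge\theta\Delta$, then the endpoints of $e$ form a demand of this system. So by property 3, the union over all clusters is a 2-spanner. By property 2, a vertex is a hub in at most $16/\epsilon^5$ systems and a client in at most $16/(\epsilon^5\theta)$ systems. Each of these adds $\epsilon^{-O(1)}\sqrt\Delta$ to its degree. The last assertion follows from Lemma 2.1. □

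## 6. A lower bound on the probability of disjointness

Throughout this section, $\sqrt n\le d\le n$, $\lambda=d^2/n$, and $\ell=\ln(en/d)$. In our application the distribution is only close to a spread one, and the theorem allows for this.

**THEOREM 6.1.** *For every $\xi>0$ there is a constant $c=c(\xi)>0$ with the following property. Let $\mu$ be a $d$-balanced distribution and $\nu$ a $p$-spread distribution on subsets of $[n]$, where*
$$p\le\frac c{\lambda^3\ell^2}\qquad\text{and}\qquad\mathrm{KL}(\mu\|\nu)\le\frac{cd}\lambda.$$
*Then two independent samples from $\mu$ are disjoint with probability at least $c\,e^{-(1+\xi)\lambda}$.*

Let us outline the proof. We draw two independent groups of $L$ samples each. Every element that appears in both groups receives two labels, namely the index of a sample containing it in each group. We show that adding a function of one label to the other hardly changes the joint distribution. This forces the labels to be nearly uniform and independent on the classes of some partition. For such labels the probability of disjointness can be estimated directly.

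Fix a prime $L\ge5$ with $L(L+1)/(L-1)^2\le1+\xi/2$. Fix $\eta>0$ so small that
$$\eta':=2L\sqrt\eta+3L^3\eta\le\frac{10^{-4}}{8(L+1)},$$
and assume that $c\le\eta^3/6$. Set
$$m=\lceil\lambda\ell/\eta\rceil,\qquad\delta=\frac\eta{m\lambda\ell}.$$

### 6.1. The construction

Let $S$ and $T$ be samples from $\mu$, and let $R_0,\dots,R_m$ be $\delta$-random subsets of $[n]$, all independent. Put $Y=S\cup R_0$ and
$$A_j=(Y,\ R_1,\dots,R_j,\ S\cap R_1,\dots,S\cap R_j).$$
By the chain rule and (1),
$$\sum_{j=0}^{m-1}I(S\cap T\,;\,S\cap R_{j+1}\mid A_j,T,R_{j+1})\le\mathbf H(S\cap T\mid T)\le\lambda\ell.$$
Fix an index $j<m$ whose term is at most $\eta$, and write $A=A_j$. Let $\mu_a$ be the distribution of $S$ given $A=a$.

For fixed sets $F$ and $F'$, let $\iota(a,F,F')$ be the mutual information between $S\cap F$ and $S\cap F'$ under $\mu_a$. It is nondecreasing in $F$ and in $F'$. By the choice of $j$, if $R$ is $\delta$-random and $A,T,R$ are independent, then
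$$\mathbb E\,\iota(A,T,R)\le\eta.\tag{4}$$

The next lemma says that $A$ reveals little about the individual elements of $S$. It is the only place where spreadness is used.

**LEMMA 6.2.** *Given $A$, let $S_0$ and $S_1$ be independent samples from $\mu_A$. Then $\mathbb E|S_0\cap S_1|\le3\eta d/\lambda$.*

*Proof.* Let $Q$ be the distribution of a $\delta$-random set, and let $D_0\ge0$ be the relative entropy of the distribution of $Y$ with respect to $Q$. Given $S_0$, the set $Y$ is distributed as $Q$ conditioned on containing $S_0$, and likewise for $S_1$. Given both, it contains $S_0\cup S_1$. Therefore
$$I(S_0;Y)=I(S_1;Y)=\mathbb E|S|\ln(1/\delta)-D_0,$$
$$I(S_0,S_1;Y)\ge\mathbb E|S_0\cup S_1|\ln(1/\delta)-D_0.$$
By data processing and (1),
$$I(S_0;S_1\mid Y)\le I(S;A\mid Y)\le\sum_{i=1}^j\mathbf H(S\cap R_i\mid R_i)\le m\delta d\ell=\eta d/\lambda.$$
Combining these bounds, we get
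$$\begin{aligned}I(S_0;S_1)&=I(S_0;Y)+I(S_1;Y)-I(S_0,S_1;Y)+I(S_0;S_1\mid Y)\\&\le\mathbb E|S_0\cap S_1|\ln(1/\delta)+\eta d/\lambda.\end{aligned}\tag{5}$$

On the other hand, if $|F|\le d$ and $S'$ is drawn from $\nu$, then
$$\mathbb E\,(e/\delta)^{|F\cap S'|}=\sum_{J\subseteq F}(e/\delta-1)^{|J|}\,\mathbb P(J\subseteq S')\le e^{edp/\delta}.$$
Apply Lemma 2.2(2) to the distribution of $(S_0,S_1)$ and to $\mu\times\nu$. This gives
$$\mathbb E|S_0\cap S_1|\ln(e/\delta)\le I(S_0;S_1)+\mathrm{KL}(\mu\|\nu)+edp/\delta.$$
Together with (5), it yields $\mathbb E|S_0\cap S_1|\le\eta d/\lambda+cd/\lambda+edp/\delta$. Since $1/\delta\le2\lambda^2\ell^2/\eta^2$, the last term is at most $2ecd/(\eta^2\lambda)\le\eta d/\lambda$. □

We now define the two groups of samples. Draw $A$, and then draw $S_0,\dots,S_{L-1}$ independently from $\mu_A$. Let $(B,T_0,\dots,T_{L-1})$ be an independent copy of $(A,S_0,\dots,S_{L-1})$, and let $Y'$ be the first component of $B$. Note that $S_0$ and $T_0$ are independent samples from $\mu$. Put
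$$\mathbf S=\bigcup_kS_k\subseteq Y,\qquad\mathbf T=\bigcup_lT_l\subseteq Y',\qquad U=\mathbf S\cap\mathbf T.$$
Identify $\{0,\dots,L-1\}$ with the field $\mathbb F$ of order $L$, and define vectors $\alpha,\beta\in\mathbb F^U$ by
$$\alpha(i)=\min\{k:i\in S_k\},\qquad\beta(i)=\min\{l:i\in T_l\}.$$
Then $S_0\cap T_0=\emptyset$ if and only if $\alpha$ and $\beta$ have no common zero. Finally, define the *transcript*
$$\Pi=(A,\ B,\ \mathbf S\cap Y',\ \mathbf T\cap Y).$$

**FACT 6.3.** *The transcript determines $U$. Given the transcript, $\alpha$ and $\beta$ are independent.*

*Proof.* The set $U$ is the intersection of the last two components of $\Pi$. Given $(A,B)$, the two groups of samples are independent, and each of those two components depends on one group only. So the groups remain independent given $\Pi$. □

### 6.2. Exchanging labels

For $\phi:\mathbb F\to\mathbb F$, let $\phi(\beta)$ denote the vector obtained by applying $\phi$ to each coordinate of $\beta$.

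**LEMMA 6.4.** *For every $\phi:\mathbb F\to\mathbb F$, the total variation distance between $(\Pi,\alpha,\beta)$ and $(\Pi,\alpha+\phi(\beta),\beta)$ is at most $\eta'$. The same holds with the roles of $\alpha$ and $\beta$ reversed.*

*Proof.* Let $\Omega=(A,B,T_0,\dots,T_{L-1})$. It determines a partition of $Y'$ into the sets
$$C_l=T_l\setminus(T_0\cup\dots\cup T_{l-1})\quad(0\le l<L),\qquad C_L=Y'\setminus\mathbf T.$$
Let $\mathcal M$ be the array with entry $S_k\cap C_l$ in row $k$ and column $l$. Let $\mathcal M^*$ be an array whose entries, given $\Omega$, have the same individual distributions as those of $\mathcal M$ but are independent.

Given $\Omega$, the rows of $\mathcal M$ are independent and identically distributed. So by the chain rule, the expected relative entropy of $\mathcal M$ with respect to $\mathcal M^*$, given $\Omega$, is
$$L\sum_{l<L}\mathbb E\,\iota(A,C_l,C_{l+1}\cup\dots\cup C_L)\le L\sum_{l<L}\mathbb E\,\iota(A,T_l,Y'\setminus T_l).$$
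The pair $(T_l,Y')$ is independent of $A$ and is distributed as $(T,T\cup R)$. By (4), the right side is at most $L^2\eta$. Lemma 2.2(1) now shows that $(\Omega,\mathcal M)$ and $(\Omega,\mathcal M^*)$ are within distance $L\sqrt\eta$.

Let $\tau$ be the operation that shifts column $l$ cyclically by $\phi(l)$ rows, for each $l<L$. It preserves the distribution of $(\Omega,\mathcal M^*)$. Hence $(\Omega,\mathcal M)$ and $(\Omega,\tau\mathcal M)$ are within distance $2L\sqrt\eta$.

The triple $(\Pi,\alpha,\beta)$ is a function of $(\Omega,\mathcal M)$. Indeed, $\mathbf S\cap Y'$ is the union of all the entries, $\alpha(i)$ is the first row containing $i$, and $\beta(i)$ is the column containing $i$. The same function takes $(\Omega,\tau\mathcal M)$ to $(\Pi,\alpha+\phi(\beta),\beta)$, unless some element of $U$ lies in two of the sets $S_k$. By Lemma 6.2, this has probability at most
$$\sum_{k<k'}\sum_l\mathbb E|S_k\cap S_{k'}\cap T_l|\le L^3\cdot\frac dn\cdot\frac{3\eta d}\lambda=3L^3\eta.$$
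This proves the first assertion. The second follows by symmetry. □

### 6.3. The structure of the labels

Products and powers of vectors are taken coordinatewise, and $x^0$ is the all-ones vector. The first half of the next proof is the familiar argument that an almost invariant distribution is close to uniform on a subgroup (cf. [Fou77]).

**LEMMA 6.5.** *Let $U$ be a finite set, and let $\alpha,\beta$ be independent random vectors in $\mathbb F^U$. For a fixed vector $x$ put $\|x\|=d_{TV}(\alpha+x,\alpha)$. Suppose that*
$$\mathbb E\|\beta^s\|\le10^{-4}\quad(s=0,1,2)\qquad\text{and}\qquad d_{TV}(\alpha+\beta,\beta)\le10^{-4}.$$
*Then there is a partition of $U$ such that both $\alpha$ and $\beta$ are within distance $0.06$ of the uniform distribution on the vectors that are constant on each class.*

*Proof.* The function $\|\cdot\|$ is subadditive and satisfies $\|-x\|=\|x\|$. Since $d_{TV}(\alpha+\beta,\alpha)\le\mathbb E\|\beta\|$, we have $d_{TV}(\alpha,\beta)\le2\cdot10^{-4}$. Define
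$$\Gamma_0=\{x:\|x\|\le1/40\},\qquad\Gamma=\{x:\|x\|\le1/20\}.$$
By Markov's inequality, $\mathbb P(\beta\notin\Gamma_0)\le0.004$, and so $\mathbb P(\alpha\notin\Gamma_0)<0.005$.

Suppose that $\|x\|\le1/10$. Then with positive probability both $\alpha$ and $\alpha+x$ lie in $\Gamma_0$, and hence $x\in\Gamma$. It follows that $\Gamma$ is closed under addition. As $L$ is prime, $\Gamma$ is a linear subspace.

Let $\gamma$ be uniform on $\Gamma$ and independent of $\alpha$. Then $d_{TV}(\alpha,\alpha+\gamma)\le1/20$ and $d_{TV}(\alpha+\gamma,\gamma)\le\mathbb P(\alpha\notin\Gamma)<0.005$. So both $\alpha$ and $\beta$ are within distance $0.06$ of $\gamma$.

It remains to identify $\Gamma$. By the case $s=0$, it contains the constant vectors. By the case $s=2$, $\mathbb P(\beta^2\notin\Gamma)\le0.002$, and therefore $\mathbb P(\gamma^2\notin\Gamma)<1/4$. For $x,y\in\Gamma$ write
$$2xy=(\gamma+x+y)^2-(\gamma+x)^2-(\gamma+y)^2+\gamma^2.$$
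With positive probability all four squares lie in $\Gamma$. Hence $xy\in\Gamma$.

Call two elements of $U$ equivalent if every vector of $\Gamma$ agrees on them. For $x\in\Gamma$ and $a\in\mathbb F$, the indicator $1-(x-a)^{L-1}$ of the level set $\{i:x(i)=a\}$ belongs to $\Gamma$. The indicator of an equivalence class is a product of such indicators. Thus $\Gamma$ consists of all the vectors that are constant on each class. □

The error $0.06$ may be far larger than the probability that we wish to bound. We overcome this by a coupling that preserves the marginals.

**LEMMA 6.6.** *Under the assumptions of Lemma 6.5, let $\kappa>0$ satisfy $|U|\le\kappa(L-1)^2$. Then $\alpha$ and $\beta$ have no common zero with probability at least $\frac17e^{-\kappa-3\sqrt\kappa}$.*

*Proof.* Identify $\Gamma$ with $\mathbb F^h$, where $h\le|U|$ is the number of classes. Let $\Gamma_\alpha$ be the set of $x\in\Gamma$ with $\mathbb P(\alpha=x)\ge1/(2|\Gamma|)$, and define $\Gamma_\beta$ similarly. By Lemma 6.5, each of these sets misses at most a $0.12$ fraction of $\Gamma$.

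Define a density $w$ with respect to the uniform distribution on $\mathbb F^2$ by
$$w(0,0)=0,\qquad w(a,0)=w(0,a)=\frac L{L-1},\qquad w(a,a')=1-\frac1{(L-1)^2}\qquad(a,a'\ne0).$$
Both marginals of $w$ are uniform. Under $w$, exactly one coordinate is zero with probability $2/L$. Hence
$$\mathbb E_w\ln w\le\frac2{L(L-1)}-\frac{L-2}{L(L-1)^2}=\frac1{(L-1)^2},$$
$$\mathbb E_w(\ln w)^2\le\frac2{L(L-1)^2}+\frac4{(L-1)^4}\le\frac1{(L-1)^2}.$$

Draw $(x,y)\in\Gamma^2$ by sampling its $h$ pairs of coordinates independently according to $w$. Then $x$ and $y$ are each uniform on $\Gamma$, and they have no common zero. By Chebyshev's inequality, the density $\prod_iw(x_i,y_i)$ is at most $e^{\kappa+3\sqrt\kappa}$ with probability at least $8/9$. So with probability at least $8/9-0.24>0.6$, this bound holds and $(x,y)\in\Gamma_\alpha\times\Gamma_\beta$.

It follows that $\Gamma_\alpha\times\Gamma_\beta$ contains at least $0.6\,e^{-\kappa-3\sqrt\kappa}|\Gamma|^2$ pairs with no common zero. The pair $(\alpha,\beta)$ equals each of them with probability at least $1/(4|\Gamma|^2)$. □

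### 6.4. The main claim

*Proof of Theorem 6.1.* Condition on $\Pi$, and consider the four quantities that Lemma 6.5 requires to be at most $10^{-4}$. By Fact 6.3 and Lemma 6.4, each of them has expectation at most $\eta'$ over $\Pi$. So the assumptions of Lemma 6.5 fail with probability at most $4\cdot10^4\eta'\le1/(2(L+1))$.

Since $\mathbb E|S_k\cap T_l|\le\lambda$, we have $\mathbb E|U|\le L^2\lambda$. By Markov's inequality, $|U|\le L(L+1)\lambda$ with probability at least $1/(L+1)$. Thus, with probability at least $1/(2(L+1))$ over $\Pi$, Lemma 6.6 applies with $\kappa=(1+\xi/2)\lambda$. We conclude that
$$\mathbb P(S_0\cap T_0=\emptyset)\ge\frac{e^{-\kappa-3\sqrt\kappa}}{14(L+1)}.$$
Since $3\sqrt\kappa\le\xi\lambda/2+O_\xi(1)$, this is at least $c\,e^{-(1+\xi)\lambda}$ when $c$ is small enough. □

## 7. The lower bound for random graphs

We apply Theorem 6.1 to the neighborhood of a random vertex in the spanner. This set is spread because it lies inside a neighborhood of $G(n,p)$. However, the spanner is chosen with knowledge of all of $G$, so two such neighborhoods need not be independent. We reveal just enough neighborhoods to remove most of the dependence while keeping most of the spreadness.

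**LEMMA 7.1.** *Fix $0<\xi<1$, and let $c=c(\xi)$ be as in Theorem 6.1. Suppose that $p\sqrt n\to\infty$ and that $\lambda=\lambda(n)$ satisfies*
$$1\le\lambda\le(1-\xi)\ln(p\sqrt n)\qquad\text{and}\qquad p\lambda^3\ln^2n\le c.$$
*Then with high probability $\Delta^*(G(n,p))>\sqrt{\lambda n}$.*

*Proof.* Let $\omega=p\sqrt n$, $d=\sqrt{\lambda n}$, and $\ell=\ln(en/d)\le\ln n$. The number $\zeta$ of Lemma 3.2 is at most $\omega^{-1+o(1)}$. Let $\mathcal E$ be the event that $G$ has a spanning subgraph $H$ of maximum degree at most $d$ in which at most $\zeta n^2$ ordered pairs have disjoint neighborhoods. By Lemma 3.2, it suffices to show that $\mathbb P(\mathcal E)<1/n$ for large $n$.

Suppose otherwise. From now on, let $G$ be distributed as $G(n,p)$ conditioned on $\mathcal E$, and fix a choice of $H$ for each $G$. Let $u_1,u_2,\dots$ be independent uniform vertices, and put $X_i=(u_i,N_H(u_i))$. Given $G$, the $X_i$ are independent and identically distributed, and $N_H(u_i)$ is $d$-balanced. By (1), $\mathbf H(N_H(u_i))\le d\ell$.

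Let $t=\lceil n/\ln^3n\rceil$. We have
$$I(X_1,\dots,X_t\,;X_{t+1})\le I(G;X_{t+1})\le d\ell.$$
By the chain rule and exchangeability, there is a $j<t$ such that $Z=(X_1,\dots,X_j)$ satisfies
$$I(X_{j+1};X_{j+2}\mid Z)\le d\ell/t\le n^{-1/2+o(1)}\le\omega^{-1+o(1)}.\tag{6}$$
Let $\mu_z$ be the distribution of $N_H(u_{j+1})$ given $Z=z$. It is $d$-balanced.

We next compare $\mu_z$ with a spread distribution $\nu_z$, defined as follows. Choose a uniform vertex $u$ and a $p$-random subset $W$ of $V\setminus\{u\}$. Output a sample from the distribution of $N_H(u)$ given $Z=z$ and $N_G(u)=W$. If this condition has probability zero, output $\emptyset$. The output is contained in $W$, so $\nu_z$ is $p$-spread.

Let $Q$ be the distribution of $G(n,p)$, and let $P_z$ be the distribution of $G$ given $Z=z$. If $W$ is instead drawn as $N_G(u)$ under $P_z$, the same procedure produces $\mu_z$. Each edge has two endpoints, so data processing and Lemma 2.2(3) give $\mathrm{KL}(\mu_z\|\nu_z)\le\frac2n\mathrm{KL}(P_z\|Q)$. Moreover,
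$$\mathbb E\,\mathrm{KL}(P_Z\|Q)=I(G;Z)+\ln\frac1{Q(\mathcal E)}\le td\ell+\ln n.$$
Therefore
$$\mathbb E\,\mathrm{KL}(\mu_Z\|\nu_Z)=O(d/\ln^2n)=o(d/\lambda).\tag{7}$$

Let $I_z$ be the mutual information of $X_{j+1}$ and $X_{j+2}$ given $Z=z$. By (6), (7), and Markov's inequality, some value $z$ satisfies both $I_z\le\omega^{-1+o(1)}$ and $\mathrm{KL}(\mu_z\|\nu_z)\le cd/\lambda$. Let $q$ be the probability that two independent samples from $\mu_z$ are disjoint. By Theorem 6.1,
$$q\ge c\,e^{-(1+\xi)\lambda}\ge c\,\omega^{-(1-\xi^2)}.\tag{8}$$

On the other hand, given $Z=z$, the sets $N_H(u_{j+1})$ and $N_H(u_{j+2})$ are disjoint with probability at most $\zeta$. Apply Lemma 2.2(2) to the conditional distribution of $(X_{j+1},X_{j+2})$ and to the product of its marginals, with $f=-1$ when the two sets are disjoint and $f=0$ otherwise. We obtain $-\zeta\le I_z-q/2$. Thus $q\le2(\zeta+I_z)\le\omega^{-1+o(1)}$, which contradicts (8) for large $n$. □

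We can now state the result for random graphs in full.

**THEOREM 7.2.** *Let $G=G(n,p)$, where $p\sqrt n\to\infty$. Each of the following holds with high probability.*

1. *If $p=o(\ln^{-5}n)$, then $\Delta^*(G)=(1+o(1))\sqrt{n\ln(p\sqrt n)}$.*
2. *If $p=o(\ln^{-2}n)$, then $\Delta^*(G)/\sqrt n$ exceeds any fixed constant.*
3. *$\Delta^*(G)=O\big(\sqrt{np^{-1}\ln(2/p)}\big)$. In particular, $\Delta^*(G)=o(\sqrt{n\ln n})$ if $p\gg\ln\ln n/\ln n$, and $\Delta^*(G)=\Theta(\sqrt n)$ if $p$ is fixed.*

*Proof.* Part 1 follows from Lemma 3.1 and from Lemma 7.1 with $\lambda=(1-\xi)\ln(p\sqrt n)$, since $\xi$ is arbitrary. Part 2 is Lemma 7.1 with constant $\lambda$. The upper bound in part 3 is Corollary 5.2 when $p\ge n^{-1/3}$, and follows from Lemma 3.1 otherwise. The lower bound for fixed $p$ is Lemma 2.1. □

The first stage of the algorithm of [KP98] spans all edges lying on at least $\sqrt\Delta$ triangles with degree $O(\Delta^{3/4}\sqrt{\log n})$. This bound cannot be improved by any method, even in its logarithmic factor.

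**COROLLARY 7.3.** *For all large $n$ there is an $n$-vertex graph in which every edge lies on at least $\sqrt\Delta$ triangles and every 2-spanner has maximum degree $\Omega(\Delta^{3/4}\sqrt{\log n})$.*

*Proof.* Take $p=2n^{-1/3}$. With high probability $\Delta=(2+o(1))n^{2/3}$, every edge lies on $(4+o(1))n^{1/3}$ triangles, and $\Delta^*(G)=(1+o(1))\sqrt{(n\ln n)/6}$. □

For $\ln^{-5}n\ll p\ll1$ our bounds do not match, and the order of $\Delta^*(G(n,p))$ remains open. In particular, we do not know whether degree $O(\sqrt n)$ is attainable for some $p$ tending to zero.
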